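\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\nonM}{\mathrm{non}(\mathcal{M})}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\cl}[1]{\overline{#1}}

\title{Resolvable Pivots and Normal Characterizations\\ of Pivotal Consequence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pivotal consequence relation takes into account only those models of the premisses which belong to a fixed set of valuations, the pivot. In an infinite classical language, the relations with a definable pivot have a normal characterization (one by universal conditions of limited size), whereas Ben-Naim showed that the family of all pivotal relations has none. We ask where the boundary lies. For classical logic with countably infinitely many atoms, we answer the question for every family of pivots closed under substitutions: a normal characterization exists iff all pivots of the family are resolvable in the sense of Hausdorff, i.e.\ given by well-ordered lists of rules and exceptions. The number of sets of premisses which a characterization must compare at once is at most $2$, or $\aleph_0$, or at least the bounding number $\bb$. In the last case, the valid normal conditions do not depend on the family. Under weak assumptions, which cover $\mathcal{FOUR}$ and $J_3$, we give purely syntactic characterizations for resolvable pivots and for closed $X$-logics. Finally, for a logical matrix with infinitely many atoms and no more connectives than atoms, we show that the family of all pivotal relations has a normal characterization iff the matrix is saturated.
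\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An agent with incomplete information can draw plausible conclusions by disregarding some valuations once and for all. The remaining ones form a \emph{pivot} $I$, and a formula $\alpha$ is concluded from a set $\Gamma$ iff it holds in all models of $\Gamma$ which lie in $I$. Makinson \cite{Mak03,Mak05} used these \emph{pivotal consequence relations} as a bridge from classical to non-monotonic logic, and left open the problem of characterizing them by postulates.

Ben-Naim \cite{BN} gave a negative answer. Generalizing a notion of Schlechta \cite{Sch}, he called a characterization \emph{normal} when it is universally quantified and each of its instances consults the relation on no more sets of premisses than there are formulas. He proved that, in classical logic with infinitely many atoms, the family of all pivotal relations has no normal characterization. Related impossibility results are known for preferential relations \cite{Sch} and for belief revision \cite{BN06,TY}.

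Two smaller families are also studied in \cite{BN}. The relations with a definable pivot have a simple syntactic characterization. Those whose pivot has a definable complement coincide with the closed $X$-logics (a subfamily of the logics of \cite{FRS}), and are characterized there only by conditions which mention valuations. Topologically, the three families correspond to arbitrary sets, closed sets, and open sets. Many other kinds of pivots lie in between. This leads to the question of the present paper: \emph{how complicated can the pivots be before normal characterizations cease to exist?}

Some uniformity is needed for the question to make sense, since a single relation always has a normal characterization. We require that the family of pivots be \emph{structural}, i.e.\ closed under substitutions of formulas for atoms. The three families above are structural, and so is every Borel class. Call the \emph{width} of a family of relations the least number of sets of premisses which a universal characterization of it has to consult at once.

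Our main contribution is a classification of all structural families in classical logic with countably infinitely many atoms (Proposition~\ref{main}). The dividing property is resolvability. A pivot is \emph{resolvable} iff there is a well-ordered list of rules such that the first rule applicable to a valuation decides whether it is kept. In this framework, the resolvable pivots are the $\mathbf{\Delta}^0_2$ sets. The classification reads:
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
pivots of the family & width & normal characterization\\
\hline
all definable & $\leq 2$ & yes\\
all resolvable, not all definable & $\aleph_0$ & yes\\
not all resolvable & $\geq \bb$ & no\\
\hline
\end{tabular}
\end{center}
Here $\bb$ is the bounding number, which is uncountable. No regularity (such as being Borel) is assumed of the pivots. Thus there is a largest structural family with a normal characterization. As soon as one non-resolvable pivot is admitted, normal conditions see nothing of the family: the valid ones are exactly the consequences of three elementary postulates (Proposition~\ref{impossible}). For instance, Ben-Naim's impossibility already holds for the substitution instances of the single pivot ``only finitely many atoms are true''.

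A second contribution is an explicit, purely syntactic characterization of the relations with a resolvable pivot. Strengthening one postulate yields such a characterization of the closed $X$-logics (Proposition~\ref{postulates}). This part needs only a disjunction and the unsatisfiability of the set of all formulas, so it applies to the paraconsistent frameworks of \cite{BN}, with any number of atoms.

As a third contribution, we admit all pivots and vary the logic instead. Consider any logical matrix, with infinitely many atoms and no more connectives than atoms. We show that a normal characterization exists iff every non-trivial theory is the theory of a single valuation (Proposition~\ref{matrix}). Hence the impossibility extends to $\mathcal{FOUR}$, $J_3$, and the standard matrices of \L ukasiewicz and G\"odel.

Several tools come from elsewhere. Defining a relation by neglecting an ideal of small sets is the method of Schlechta and Ben-Naim, who use sets of small cardinality. Resolvable sets are due to Hausdorff (see \cite{Kur}). Our three elementary postulates describe what is called a nucleus in the theory of locales \cite{Joh}, and Proposition~\ref{postulates} is akin to Isbell's theorem that the developable sublocales are the complemented ones \cite{Isb91}. Lemmas~\ref{countable} and~\ref{universal} adapt arguments from Wadge's analysis of continuous reducibility \cite{Wad}; we prove them in the form needed. To our knowledge, the link between these notions and normal characterizations is new, as are the two classifications.

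Section~\ref{back} fixes the background. Section~\ref{char} contains the positive results. Section~\ref{non} contains the negative ones and the classification of structural families. Section~\ref{link} deals with matrices, and Section~\ref{concl} concludes. We work in ZFC.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{back}

\subsection{Semantic structures}

We use the framework of \cite{BN} and keep its names for the assumptions.

\begin{definition}
A \emph{semantic structure} $\langle \F,\V,\models\rangle$ consists of a set $\F$ of formulas, a set $\V$ of valuations, and a relation ${\models}\subseteq\V\times\F$. We always suppose that $\F$ is infinite.
\end{definition}

\begin{notation}
For $\Gamma\subseteq\F$ and $Y\subseteq\V$, let $M_\Gamma$ be the set of valuations satisfying all of $\Gamma$, and $T(Y)$ the set of formulas satisfied by all of $Y$. We write $M_\alpha$ and $T(v)$ for singletons. Put $\Cn(\Gamma):=T(M_\Gamma)$, and write $\Gamma\vdash\alpha$ for $\alpha\in\Cn(\Gamma)$. The sets $M_\Gamma$ are called \emph{definable}, and $\D$ is their collection.

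A \emph{relation} is a subset of $\mathcal{P}(\F)\times\F$. We identify it with the function $C$ sending each $\Gamma$ to the set $C(\Gamma)$ of its conclusions.
\end{notation}

\begin{remark}\label{small}
Every $Y\subseteq\V$ has a subset $Y'$ with $|Y'|\leq|\F|$ and $T(Y')=T(Y)$. It suffices to take one counter-model in $Y$ for each formula outside $T(Y)$.
\end{remark}

\begin{definition}
Consider the following assumptions, where $\vee$ is a binary connective:
\begin{description}
\item[$(A0)$] $M_\F=\emptyset$;
\item[$(A4)$] $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$ for all $\alpha,\beta\in\F$.
\end{description}
\end{definition}

Both hold in the classical, $\mathcal{FOUR}$, and $J_3$ structures of \cite{BN}. Put $\Gamma\vee\Delta:=\{\alpha\vee\beta:\alpha\in\Gamma,\ \beta\in\Delta\}$. Under $(A4)$, we have $M_{\Gamma\vee\Delta}=M_\Gamma\cup M_\Delta$. So, under $(A0)$ and $(A4)$, $\D$ is the collection of closed sets of a topology on $\V$. The closure of $Y$ is $\cl{Y}=M_{T(Y)}$, and $T(Y)=T(Y')$ iff $\cl{Y}=\cl{Y'}$.

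By the \emph{countable classical structure} we mean classical propositional logic on atoms $p_0,p_1,\ldots$ There, $\V$ is the Cantor space $\{0,1\}^\N$, for which we fix a compatible metric $d$. A \emph{cylinder} is the set $[s]$ of valuations extending a finite binary string $s$. Two cylinders are nested or disjoint, and every open set is a countable disjoint union of cylinders.

\subsection{Pivots}

\subsubsection{Definitions and properties}

\begin{definition}
A \emph{pivot} is a set $I\subseteq\V$. It defines the \emph{pivotal} relation
$$C_I(\Gamma):=T(M_\Gamma\cap I).$$
For a family $\K$ of pivots, put $\R(\K):=\{C_I:I\in\K\}$. A relation is \emph{universe-codefinable} (UC) pivotal iff it equals $C_I$ for some $I$ with $\V\setminus I\in\D$.
\end{definition}

By \cite[Section 2.2.2]{BN}, this agrees with the definitions by choice functions.

\begin{definition}
Assume $(A0)$ and $(A4)$. A pivot $I$ is \emph{resolvable} iff there is no non-empty $P\in\D$ in which both $P\cap I$ and $P\setminus I$ are dense.

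A \emph{priority list} is a sequence $(\alpha_\xi,\varepsilon_\xi)_{\xi<\theta}$, indexed by an ordinal, of formulas $\alpha_\xi$ and verdicts $\varepsilon_\xi\in\{0,1\}$, such that no valuation satisfies every $\alpha_\xi$. It defines the pivot of those $v$ such that $\varepsilon_\xi=1$ for the first $\xi$ with $v\not\models\alpha_\xi$.
\end{definition}

Closed pivots and open pivots are resolvable. The next lemma is Hausdorff's description of resolvable sets, put in logical terms.

\begin{lemma}
Assume $(A0)$ and $(A4)$. A pivot $I$ is resolvable iff some priority list defines it.
\end{lemma}

\begin{proof}
Direction: ``$\rightarrow$''. Suppose the list is built below $\xi$, and let $P$ be the set of models of the formulas chosen so far. If $P=\emptyset$, stop. Otherwise one of $P\cap I$, $P\setminus I$, say $Y$, is not dense in $P$. Take $\alpha_\xi\in T(Y)\setminus T(P)$. Then $P\setminus M_{\alpha_\xi}$ is non-empty and included in the other set, which determines $\varepsilon_\xi$. The sets $P$ decrease strictly, so the process stops.

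Direction: ``$\leftarrow$''. Let $P\in\D$ be non-empty, and take the first $\xi$ with $P\not\subseteq M_{\alpha_\xi}$. All elements of $P\setminus M_{\alpha_\xi}$ get the same verdict. So one of $P\cap I$, $P\setminus I$ is included in $M_{\alpha_\xi}$, and is not dense in $P$.
\end{proof}

A theorem of Hausdorff says that a subset of a Polish space is resolvable iff it is both $F_\sigma$ and $G_\delta$, i.e.\ $\mathbf{\Delta}^0_2$ \cite{Kur}. Our proofs do not use it.

\begin{definition}
In a classical propositional structure, the \emph{instance} of a pivot $I$ under a substitution $\sigma$ is $\sigma(I):=\{v\in\V: v\circ\sigma\in I\}$. A family of pivots is \emph{structural} iff it contains all instances of its members.
\end{definition}

This extends substitution on formulas, since $\sigma(M_\Gamma)=M_{\sigma(\Gamma)}$.

\begin{remark}\label{classical}
In the countable classical structure:
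\begin{description}
\item[$(0)$] The maps $v\mapsto v\circ\sigma$ are exactly the continuous maps $g:\V\to\V$, because the clopen sets are the sets $M_\alpha$. So a family is structural iff it is closed under continuous preimages.
\item[$(1)$] As $M_{T(v)}=\{v\}$, we have $v\in I$ iff $C_I(T(v))\neq\F$.
\item[$(2)$] Consequently, if $C(T(v))=\F$ for all $v$, but $C(\emptyset)\neq\F$, then $C$ is not pivotal.
\end{description}
\end{remark}

\subsubsection{Example in the classical framework}\label{example}

Read $p_n$ as ``sensor $n$ raises an alarm''. The pivot ``there is no alarm'' is closed, and the pivot ``there are at least two alarms'' is open. Their union expresses the assumption that an alarm never comes alone. It is neither closed nor open, but it is resolvable: list first the formulas $\neg(p_m\wedge p_n)$, $m<n$, with verdict $1$, then the formulas $\neg p_n$ with verdict $0$, and last $\mathit{false}$ with verdict~$1$. In contrast,
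$$Q:=\{v\in\V: v\models p_n \text{ for only finitely many } n\}$$
is not resolvable, as $Q$ and its complement are both dense.

\subsection{Normal characterizations}

\begin{definition}
Let $\lambda\geq1$ be a cardinal. A \emph{$\lambda$-condition} is a set $\Phi\subseteq\mathcal{P}(\F)^\lambda\times\mathcal{P}(\F)^\lambda$. A relation $C$ \emph{satisfies} $\Phi$ iff
$$\big((\Gamma_i)_{i<\lambda},\,(C(\Gamma_i))_{i<\lambda}\big)\in\Phi\quad\text{for all sequences }(\Gamma_i)_{i<\lambda}.$$
The condition is \emph{normal} iff $\lambda\leq|\F|$. The \emph{width} $w(\R)$ of a set $\R$ of relations is the least $\lambda$ for which some $\lambda$-condition is satisfied by exactly the members of $\R$.
\end{definition}

Thus $\R$ has a normal characterization in the sense of \cite[Section 4.1]{BN} iff $w(\R)\leq|\F|$. The following reformulation is implicit in the impossibility proofs of \cite{Sch,BN}.

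\begin{definition}
A relation $C$ is \emph{$\lambda$-locally in $\R$} iff, for any $\lambda$ or fewer sets of formulas, some member of $\R$ agrees with $C$ on all of them.
\end{definition}

\begin{lemma}\label{local}
Let $\R$ be a set of relations and $\lambda\geq1$. Then:
\begin{description}
\item[$(0)$] $C$ is $\lambda$-locally in $\R$ iff it satisfies every $\lambda$-condition valid in $\R$;
\item[$(1)$] $w(\R)\leq\lambda$ iff every relation which is $\lambda$-locally in $\R$ belongs to $\R$.
\end{description}
\end{lemma}

\begin{proof}
Let $\Phi$ consist of all pairs $((\Gamma_i)_{i<\lambda},(C'(\Gamma_i))_{i<\lambda})$ with $C'\in\R$. It is the smallest $\lambda$-condition valid in $\R$, and $C$ satisfies it iff $C$ is $\lambda$-locally in $\R$. This gives $(0)$. It also gives $(1)$, because being $\lambda$-locally in $\R$ becomes stronger as $\lambda$ grows. In particular, the width exists and is at most $2^{|\F|}$.
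\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterizations}\label{char}

\subsection{The resolvable case and the universe-codefinable case}

Throughout this subsection, the semantic structure satisfies $(A0)$ and $(A4)$.

\begin{definition}
A relation $C$ is \emph{disjunctive} iff, for all $\Gamma,\Delta\subseteq\F$:
\begin{description}
\item[$(P0)$] $\Cn(\Gamma)\subseteq C(\Gamma)$;
\item[$(P1)$] if $\Gamma\subseteq C(\Delta)$, then $C(\Gamma)\subseteq C(\Delta)$;
\item[$(P2)$] $C(\Gamma)\cap C(\Delta)\subseteq C(\Gamma\vee\Delta)$.
\end{description}
Next, put
$$E(\Delta):=\{\alpha\in\F:\Delta\vdash\alpha\vee\beta\text{ for all }\beta\in C(\Delta)\},$$
and call $\Theta$ an \emph{exception theory} iff it is an intersection of at most $|\F|$ sets of the form $E(\Delta)$, the empty intersection being $\F$. Consider the conditions:
\begin{description}
\item[$(P3)$] for every exception theory $\Theta$, if $C(\Theta)=\Theta$, then $\Theta=\F$;
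\item[$(P4)$] for every exception theory $\Theta$, $C(\Theta)=\F$.
\end{description}
\end{definition}

$(P0)$ and $(P1)$ say that $C$ is a closure operator extending $\vdash$, and $(P2)$ is a form of disjunction in the premisses. We will see that $E(\Delta)$ is the theory of those models of $\Delta$ which violate some conclusion of $\Delta$. All five conditions mention only formulas, $\vdash$, and $C$.

It is immediate that every pivotal relation is disjunctive. For $C=C_I$, the function of the next lemma is $f(P)=\cl{P\cap I}$.

\begin{lemma}\label{trace}
Let $C$ be disjunctive. Then $f(M_\Gamma):=M_{C(\Gamma)}$ defines a monotonic function $f:\D\to\D$, called the \emph{trace} of $C$. For all $\Gamma\subseteq\F$ and $P,P'\in\D$:
\begin{description}
\item[$(0)$] $C(\Gamma)=T(f(M_\Gamma))$, $f(P)\subseteq P$, and $f(f(P))=f(P)$;
\item[$(1)$] $f(P\cup P')=f(P)\cup f(P')$;
\item[$(2)$] if $f(P)=P$ and $U$ is open, then $f(\cl{P\cap U})=\cl{P\cap U}$;
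\item[$(3)$] $E(\Gamma)=T(M_\Gamma\setminus f(M_\Gamma))$.
\end{description}
\end{lemma}

\begin{proof}
If $M_\Gamma\subseteq M_\Delta$, then $\Delta\subseteq\Cn(\Gamma)\subseteq C(\Gamma)$, so $C(\Delta)\subseteq C(\Gamma)$. Hence $f$ is well-defined and monotonic.

\emph{Proof of $(0)$.} By $(P0)$ and $(P1)$, we have $\Gamma\subseteq C(\Gamma)$ and $C(\Gamma)\subseteq\Cn(C(\Gamma))\subseteq C(C(\Gamma))\subseteq C(\Gamma)$. The three assertions follow.

\emph{Proof of $(1)$.} By $(P2)$ and $(0)$, $T(f(P)\cup f(P'))\subseteq T(f(P\cup P'))$. Since $f(P)\cup f(P')$ is closed, it includes $f(P\cup P')$. Monotonicity gives the converse.

\emph{Proof of $(2)$.} Put $S:=\cl{P\cap U}$. Then $P=S\cup(P\setminus U)$, so by $(1)$, $P=f(P)\subseteq f(S)\cup(P\setminus U)$. Thus $P\cap U\subseteq f(S)$, whence $S\subseteq f(S)$.

\emph{Proof of $(3)$.} By $(A4)$, $\alpha\in E(\Gamma)$ iff $M_\Gamma\setminus M_\alpha\subseteq M_\beta$ for all $\beta\in C(\Gamma)$, iff $M_\Gamma\setminus M_\alpha\subseteq f(M_\Gamma)$, iff $M_\Gamma\setminus f(M_\Gamma)\subseteq M_\alpha$.
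\end{proof}

\begin{proposition}\label{postulates}
Assume $(A0)$ and $(A4)$, and let $C$ be a relation. Then:
\begin{description}
\item[$(0)$] $C$ is defined by a resolvable pivot iff it satisfies $(P0)$, $(P1)$, $(P2)$, and $(P3)$;
\item[$(1)$] $C$ is UC pivotal iff it satisfies $(P0)$, $(P1)$, $(P2)$, and $(P4)$;
\item[$(2)$] both families have a normal characterization.
\end{description}
\end{proposition}

By \cite[Section 5]{BN}, item $(1)$ also characterizes the closed $X$-logics.

\begin{proof}
\emph{Proof of $(0)$.} Direction: ``$\rightarrow$''. Let $C=C_I$ with $I$ resolvable, and let $\Theta=\bigcap_iE(\Delta_i)$. By Lemma~\ref{trace}~$(3)$, $\Theta=T(Y)$, where
$$Y:=\bigcup_i\big(M_{\Delta_i}\setminus\cl{M_{\Delta_i}\cap I}\big)$$
is disjoint from $I$. Put $P:=M_\Theta=\cl{Y}$. Then $P\setminus I$ is dense in $P$. If $C(\Theta)=\Theta$, then $P\cap I$ is dense in $P$ too. So $P=\emptyset$ and $\Theta=\F$.

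Direction: ``$\leftarrow$''. Let $f$ be the trace of $C$, and put $I:=\{v: v\in f(\cl{\{v\}})\}$. By monotonicity, $\cl{P\cap I}\subseteq f(P)$ for all $P\in\D$. We first show, for every $Y\subseteq\V\setminus I$:
\begin{description}
\item[$(0.0)$] $T(Y)$ is an exception theory;
\item[$(0.1)$] if $f(\cl{Y})=\cl{Y}$, then $Y=\emptyset$.
\end{description}
If $v\notin I$, then $v\in\cl{\{v\}}\setminus f(\cl{\{v\}})\subseteq\cl{\{v\}}$. So $E(T(v))=T(v)$ by Lemma~\ref{trace}~$(3)$. With Remark~\ref{small}, this gives $(0.0)$. If $f(\cl{Y})=\cl{Y}$, then $C(T(Y))=T(Y)$. So $T(Y)=\F$ by $(P3)$, and $Y=\emptyset$ by $(A0)$. This gives $(0.1)$.

Now let $P\in\D$ and $Y:=f(P)\setminus\cl{P\cap I}$. This set is disjoint from $I$, and is the intersection of a fixed point of $f$ with an open set. By Lemma~\ref{trace}~$(2)$ and $(0.1)$, it is empty. Hence $f(P)=\cl{P\cap I}$ for all $P$, i.e.\ $C=C_I$.

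Finally, suppose $P\cap I$ and $P\setminus I$ are dense in $P\in\D$. Then $f(P)=P$, and $(0.1)$ applied to $Y=P\setminus I$ gives $P=\cl{Y}=\emptyset$. So $I$ is resolvable.

\emph{Proof of $(1)$.} Direction: ``$\rightarrow$''. Take $\Theta$ and $Y$ as in the first direction of $(0)$. If $I$ is open, then $\cl{Y}\cap I=\emptyset$, so $C_I(\Theta)=\F$.

Direction: ``$\leftarrow$''. As $(P4)$ implies $(P3)$, we have $C=C_I$ for the pivot built above. Put $Y:=\V\setminus I$. By $(0.0)$ and $(P4)$, $T(\cl{Y}\cap I)=\F$. By $(A0)$, $\cl{Y}\cap I=\emptyset$, so $Y$ is closed.

\emph{Proof of $(2)$.} The set $E(\Delta)$ depends only on $\Delta$ and $C(\Delta)$. So a violation of any of the five conditions involves at most $|\F|$ values of $C$, and Lemma~\ref{local} applies.
\end{proof}

\subsection{Structural families of resolvable pivots}

In this subsection, we work in the countable classical structure. We want to characterize every structural family of resolvable pivots. For this, membership of a pivot in the family has to be decided by countably many valuations. The next lemma provides them.

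\begin{lemma}\label{countable}
If $I$ is resolvable, then there is a continuous $g:\V\to\V$ with countable range such that $g^{-1}(I)=I$.
\end{lemma}

\begin{proof}
Give colour $1$ to the elements of $I$ and colour $0$ to the others. We need a continuous colour-preserving map with countable range. Define a decreasing sequence of closed sets by
$$R_0:=\V,\qquad R_{\xi+1}:=\cl{R_\xi\cap I}\cap\cl{R_\xi\setminus I},$$
with intersections at limit ordinals. As $I$ is resolvable, $R_{\xi+1}\neq R_\xi$ unless $R_\xi=\emptyset$. So every valuation lies in some $R_\xi\setminus R_{\xi+1}$.

Call a cylinder $U$ \emph{good, of type $(\xi,\varepsilon)$}, iff $U\cap R_\xi$ is non-empty and all its elements have colour $\varepsilon$. If $v\in R_\xi\setminus R_{\xi+1}$, then $v$ is not in the closure of the elements of $R_\xi$ of the other colour. Hence all small enough cylinders around $v$ are good. Therefore every open set is a countable disjoint union of good cylinders, namely of the maximal good cylinders which it includes.

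We show by induction on $\xi$:
\begin{description}
\item[$(0)$] if $U$ is good of type $(\xi,\varepsilon)$, $y\in R_\xi$ has colour $\varepsilon$, and $r>0$, then there is a continuous colour-preserving $g:U\to\V$ with countable range such that $d(g(v),y)\leq r$ for all $v\in U$.
\end{description}
Partition $U\setminus R_\xi$ into countably many good cylinders $U_0,U_1,\ldots$ (possibly finitely many, or none), of types $(\xi_n,\varepsilon_n)$. Since $U_n$ meets $R_{\xi_n}$ but not $R_\xi$, we have $\xi_n<\xi$, and so $y\in R_{\xi_n+1}$. We can therefore choose $y_n\in R_{\xi_n}$ of colour $\varepsilon_n$ with $d(y_n,y)\leq2^{-n-1}r$. Let $g_n$ be given by the induction hypothesis for $U_n$, $y_n$, and $2^{-n-1}r$. Define $g$ as $g_n$ on $U_n$, and as the constant $y$ on $U\cap R_\xi$.

This map preserves colours, has countable range, and sends $U_n$ within $2^{-n}r$ of $y$. It is continuous on each open set $U_n$. If $v\in U\cap R_\xi$, then for each $k$, the neighbourhood $U\setminus\bigcup_{n<k}U_n$ of $v$ is sent within $2^{-k}r$ of $y=g(v)$. So $g$ is continuous at $v$, and $(0)$ holds.

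To finish, partition $\V$ into good cylinders, and apply $(0)$ to each of them with any $y\in U\cap R_\xi$.
\end{proof}

\begin{proposition}\label{positive}
In the countable classical structure, let $\K$ be a structural family of resolvable pivots. Then $w(\R(\K))\leq\aleph_0$.
\end{proposition}

\begin{proof}
Let $C$ be $\aleph_0$-locally in $\R(\K)$. By Proposition~\ref{postulates}~$(2)$ and Lemma~\ref{local}, $C=C_I$ for some resolvable $I$. Take $g$ as in Lemma~\ref{countable}, and let $X$ be its range. Since $X$ is countable, there is $J\in\K$ such that $C_J$ agrees with $C_I$ on $T(v)$ for all $v\in X$. By Remark~\ref{classical}~$(1)$, $J\cap X=I\cap X$. Hence
$$I=g^{-1}(I)=g^{-1}(J)\in\K.$$
So $C\in\R(\K)$, and Lemma~\ref{local} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonexistence of normal characterizations}\label{non}

\subsection{Relations defined by ideals}

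We state the method of \cite{Sch,BN} for an arbitrary semantic structure and an arbitrary ideal.

\begin{definition}
Let $\lambda$ be an infinite cardinal. A \emph{$\lambda$-ideal} is a non-empty $\J\subseteq\mathcal{P}(\V)$ closed under subsets and under unions of at most $\lambda$ members. It defines the relation
$$C^\J(\Gamma):=\{\alpha\in\F:M_\Gamma\setminus M_\alpha\in\J\}.$$
\end{definition}

\begin{lemma}\label{ideal}
Let $\lambda\geq|\F|$, $\J$ a $\lambda$-ideal, and $\Gamma_i\subseteq\F$ for $i<\lambda$. There is $B_0\in\J$ such that, whenever $B_0\subseteq B\in\J$, we have $C^\J(\Gamma_i)=T(M_{\Gamma_i}\setminus B)$ for all $i$. In particular, $C^\J$ is $\lambda$-locally in the family of all pivotal relations.
\end{lemma}

\begin{proof}
Let $B_0$ be the union of the sets $M_{\Gamma_i}\setminus M_\alpha$ with $i<\lambda$ and $\alpha\in C^\J(\Gamma_i)$. It belongs to $\J$. If $B_0\subseteq B\in\J$, then $\alpha\in C^\J(\Gamma_i)$ iff $M_{\Gamma_i}\setminus M_\alpha\subseteq B$, iff $M_{\Gamma_i}\setminus B\subseteq M_\alpha$. For the last assertion, use the pivot $\V\setminus B_0$.
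\end{proof}

\subsection{Impossibility results}

We return to the countable classical structure. First, the instances of any one non-resolvable pivot separate all pairs of disjoint $F_\sigma$ sets.

\begin{lemma}\label{universal}
Suppose $I$ is not resolvable, and $A,B\subseteq\V$ are disjoint $F_\sigma$ sets. Then $I$ has an instance $J$ with $A\subseteq J\subseteq\V\setminus B$.
\end{lemma}

\begin{proof}
Fix a non-empty closed $P$ in which $P\cap I$ and $P\setminus I$ are dense. Write $A=\bigcup_nN_{2n}$ and $B=\bigcup_nN_{2n+1}$ with all $N_n$ closed. For a finite binary string $s$, let $n(s)$ be the least $n$ such that $n=|s|$ or $[s]\cap N_n\neq\emptyset$.

By induction on $|s|$, we choose $y_s\in P$ such that $y_s\in I$ iff $n(s)$ is even. Start with any element of $P\cap I$. Let $t$ extend $s$ by one digit. If $n(t)=n(s)$, put $y_t:=y_s$. Otherwise, use density to choose $y_t\in P$ on the required side of $I$ with $d(y_t,y_s)\leq2^{-|s|}$.

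Write $v|k$ for the first $k$ digits of $v$. The continuous maps $v\mapsto y_{v|k}$ converge uniformly to a continuous map $g$. Let $v\in A\cup B$, and let $n$ be least with $v\in N_n$. For all large $k$, the cylinder $[v|k]$ misses $N_0,\ldots,N_{n-1}$, and $n(v|k)=n$. So $y_{v|k}$ is eventually constant. Hence $g(v)\in I$ iff $n$ is even, iff $v\in A$. Take $J:=g^{-1}(I)$.
\end{proof}

Recall that $\bb$ is the least size of a subset of $\N^\N$ which is unbounded for eventual domination, and that $\aleph_1\leq\bb\leq2^{\aleph_0}$. We need two standard facts \cite{Bla,Kec}.

First, a subset of $\N^\N$ is included in a $\sigma$-compact set iff it is bounded for eventual domination. Hence $\N^\N$ is not $\sigma$-compact, and any union of fewer than $\bb$ of its $\sigma$-compact subsets is included in a $\sigma$-compact set.

Second, every non-empty Polish space is a continuous image of $\N^\N$. Hence each of its subsets of size less than $\bb$ is included in a $\sigma$-compact subset of that space.

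\begin{proposition}\label{impossible}
In the countable classical structure, let $\K$ be a structural family containing a non-resolvable pivot. Then:
\begin{description}
\item[$(0)$] a relation satisfies all normal conditions valid in $\R(\K)$ iff it satisfies $(P0)$, $(P1)$, and $(P2)$;
\item[$(1)$] $w(\R(\K))\geq\bb$. In particular, $\R(\K)$ has no normal characterization.
\end{description}
\end{proposition}

\begin{proof}
\emph{Proof of $(0)$.} Direction: ``$\rightarrow$''. Together, $(P0)$, $(P1)$, and $(P2)$ form a $3$-condition valid for all pivotal relations.

Direction: ``$\leftarrow$''. Let $C$ be disjunctive, with trace $f$. By Lemma~\ref{local}, it suffices to find, for any closed sets $P_0,P_1,\ldots$, some $J\in\K$ with $\cl{P_m\cap J}=f(P_m)$ for all $m$. Put
$$B:=\bigcup_n\,(P_n\setminus f(P_n)).$$
Each $P_n\setminus f(P_n)$ is a countable union of closed sets $N$, and each such $N$ satisfies $f(N)\subseteq N\cap f(P_n)=\emptyset$.

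We check that $N\cap f(P_m)$ is nowhere dense in $f(P_m)$, for every $m$. Otherwise, some cylinder $U$ satisfies $\emptyset\neq f(P_m)\cap U\subseteq N$. The set $f(P_m)\cap U$ is closed, so it is fixed by $f$, by Lemma~\ref{trace}~$(2)$. By monotonicity it is included in $f(N)=\emptyset$, a contradiction.

By the Baire category theorem, $f(P_m)\setminus B$ is dense in $f(P_m)$. So there is a countable $A\subseteq\V\setminus B$ which includes a dense subset of every $f(P_m)$. Both $A$ and $B$ are $F_\sigma$. By Lemma~\ref{universal}, some $J\in\K$ satisfies $A\subseteq J\subseteq\V\setminus B$. Then $f(P_m)\cap A\subseteq P_m\cap J\subseteq f(P_m)$, whence $\cl{P_m\cap J}=f(P_m)$.

\emph{Proof of $(1)$.} Let $\aleph_0\leq\lambda<\bb$, and let $Q$ be the countable set of Section~\ref{example}. The space $\V\setminus Q$ is homeomorphic to $\N^\N$, by recording the gaps between true atoms. Let $\J$ consist of the subsets of the sets $Q\cup S$, where $S$ is a $\sigma$-compact subset of $\V\setminus Q$. By the first fact above, $\J$ is a $\lambda$-ideal and $\V\notin\J$. By Lemma~\ref{local}, the inequality $w(\R(\K))>\lambda$ will follow from:
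\begin{description}
\item[$(1.0)$] $C^\J$ is not pivotal;
\item[$(1.1)$] $C^\J$ is $\lambda$-locally in $\R(\K)$.
\end{description}

\emph{Proof of $(1.0)$.} All singletons are in $\J$, so $C^\J(T(v))=\F$ for all $v$. But $\mathit{false}\notin C^\J(\emptyset)$. Apply Remark~\ref{classical}~$(2)$.

\emph{Proof of $(1.1)$.} Let $\Gamma_i\subseteq\F$ for $i<\lambda$. By Lemma~\ref{ideal}, there is $B$ of the form $Q\cup S$ such that $C^\J(\Gamma_i)=T(M_{\Gamma_i}\setminus B)$ for all $i$. By Remark~\ref{small}, choose countable sets $Y_i\subseteq M_{\Gamma_i}\setminus B$ with $T(Y_i)=C^\J(\Gamma_i)$. As $B$ is $F_\sigma$, the space $\V\setminus B$ is Polish. By the second fact above, $\bigcup_iY_i$ is included in a $\sigma$-compact set $A\subseteq\V\setminus B$. Lemma~\ref{universal} gives $J\in\K$ with $A\subseteq J\subseteq\V\setminus B$. Then $Y_i\subseteq M_{\Gamma_i}\cap J\subseteq M_{\Gamma_i}\setminus B$, so $C_J(\Gamma_i)=C^\J(\Gamma_i)$ for all $i$.
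\end{proof}

\subsection{The classification}

\begin{proposition}\label{main}
In the countable classical structure, let $\K$ be a structural family of pivots. Then:
\begin{description}
\item[$(0)$] if all members of $\K$ are definable, then $w(\R(\K))\leq2$;
\item[$(1)$] if all are resolvable but not all are definable, then $w(\R(\K))=\aleph_0$;
\item[$(2)$] if not all are resolvable, then $\bb\leq w(\R(\K))\leq2^{\aleph_0}$.
\end{description}
In particular, $\R(\K)$ has a normal characterization iff every member of $\K$ is resolvable.
\end{proposition}

\begin{proof}
\emph{Proof of $(0)$.} Let $C$ be $2$-locally in $\R(\K)$, and take $I\in\K$ with $C(\emptyset)=T(I)$. Given $\Gamma$, take $J\in\K$ such that $C_J$ agrees with $C$ on $\emptyset$ and $\Gamma$. Then $T(J)=T(I)$, and both sets are closed, so $J=I$. Hence $C=C_I$.

\emph{Proof of $(1)$.} By Proposition~\ref{positive}, we only have to exclude finite widths.

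We first show that $\K$ contains every open set $O$. Take a non-closed $I\in\K$ and a sequence $v_n\in I$ converging to some $v\notin I$. Partition $O$ into cylinders $U_n$. The map $g$ equal to $v_n$ on $U_n$ and to $v$ outside $O$ is continuous, and $O=g^{-1}(I)$.

Now put $C(\Gamma):=T(\mathrm{int}\,M_\Gamma)$, where $\mathrm{int}$ denotes the interior. (This relation corresponds to Isbell's smallest dense sublocale \cite{Isb72}.) By Remark~\ref{classical}~$(2)$, $C$ is not pivotal. Given $\Gamma_1,\ldots,\Gamma_k$, let $O$ be the complement of the union of the boundaries of the $M_{\Gamma_i}$. It is open and dense. So $M_{\Gamma_i}\cap O$ is a dense subset of $\mathrm{int}\,M_{\Gamma_i}$, and $C_O(\Gamma_i)=C(\Gamma_i)$. Thus $C$ is $k$-locally in $\R(\K)$ for every finite $k$.

\emph{Proof of $(2)$.} This is Proposition~\ref{impossible}~$(1)$, with the general bound $2^{|\F|}$.
\end{proof}

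For instance, the closed $X$-logics have width exactly $\aleph_0$. So the infinite intersections in $(P4)$ cannot be avoided. On the other side, the families of $F_\sigma$ pivots, of $G_\delta$ pivots, and of Borel pivots have no normal characterization. Their relations obey the same normal conditions as arbitrary pivotal relations.

Under Martin's axiom, $\bb=2^{\aleph_0}$, so every family in case $(2)$ has width $2^{\aleph_0}$. The next result shows that this conclusion cannot be proved in ZFC (if ZFC is consistent). Let $\nonM$ be the least size of a non-meagre subset of the Cantor space. In the Cohen model, $\bb=\nonM=\aleph_1<2^{\aleph_0}$ \cite{Bla}. There, the following family attains the lower bound $\bb$.

\begin{proposition}\label{sharp}
In the countable classical structure, there is a structural family $\K$, containing a non-resolvable pivot, such that $w(\R(\K))\leq\nonM$.
\end{proposition}

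\begin{proof}
Put $\lambda:=\nonM$. Let $\K$ consist of those $I$ such that, for every $X\subseteq\V$ with $|X|\leq\lambda$, some $G_\delta$ set $G$ satisfies $I\cap X=G\cap X$. It contains the non-resolvable pivot $\V\setminus Q$. It is structural: if $g$ is continuous and $G$ works for $I$ and $g(X)$, then $g^{-1}(G)$ works for $g^{-1}(I)$ and $X$.

Let $C$ be $\lambda$-locally in $\R(\K)$. Then $C$ is disjunctive. Let $f$ be its trace, and put $I:=\{v:f(\{v\})=\{v\}\}$. On each set of size at most $\lambda$, $I$ coincides with a member of $\K$. So $I\in\K$. By monotonicity, $\cl{P\cap I}\subseteq f(P)$ for all closed $P$, and it remains to show equality.

Suppose it fails for $P$. Then, for some cylinder $U$, the set $S:=f(P)\cap U$ is non-empty and disjoint from $I$. By Lemma~\ref{trace}~$(2)$, $f(S)=S$. By the same lemma, an isolated point of $S$ would belong to $I$. So $S$ is homeomorphic to the Cantor space, and has a subset $X$ of size $\lambda$ which is non-meagre in $S$.

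Take $J\in\K$ such that $C_J$ agrees with $C$ on $T(S)$ and on $T(v)$ for all $v\in X$. Then $J\cap S$ is dense in $S$, and $J\cap X=\emptyset$. Let $Y\subseteq J\cap S$ be countable and dense in $S$. As $J\in\K$, some $G_\delta$ set $G$ satisfies $G\cap(X\cup Y)=Y$. So $G\cap S$ is a dense $G_\delta$ subset of $S$ disjoint from $X$, which contradicts the choice of $X$.
\end{proof}

\begin{remark}\label{uncountable}
The countability of the language cannot be dropped from Proposition~\ref{main}. Suppose there are $2^{\aleph_0}$ atoms, and let $\K$ be the $\sigma$-algebra generated by the sets $M_\alpha$. It is structural, and it contains the non-resolvable pivot ``only finitely many of $p_0,p_1,\ldots$ are true''. Yet $|\K|=2^{\aleph_0}=|\F|$. If $C\notin\R(\K)$, choose for each $I\in\K$ one set of formulas on which $C$ and $C_I$ differ. These sets show that $C$ is not $|\F|$-locally in $\R(\K)$. So $\R(\K)$ has a normal characterization.
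\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A link with saturated matrices}\label{link}

We now admit all pivots, and ask in which many-valued frameworks a normal characterization exists. Neither $(A0)$ nor $(A4)$ is assumed, and the language may be uncountable.

\begin{definition}
Let $\F$ be the set of formulas of a propositional language with an infinite set $\A$ of atoms and at most $|\A|$ finitary connectives. A \emph{matrix} is an algebra for these connectives, of any size, with a set of designated elements. It defines a \emph{matrix structure}: $\V$ is the set of homomorphisms from $\F$ to the algebra, and $v\models\alpha$ iff $v(\alpha)$ is designated.

The structure is \emph{saturated} iff every set $\Cn(\Gamma)$ other than $\F$ equals $T(v)$ for some $v\in\V$.
\end{definition}

Saturation and powers of matrices are used by Caleiro and Marcelino to combine logics \cite{MC,CM}. Saturation also decides the present question.

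\begin{proposition}\label{matrix}
Let $\langle\F,\V,\models\rangle$ be a matrix structure. Then:
\begin{description}
\item[$(0)$] if it is saturated, a relation is pivotal iff it satisfies $(P0)$ and $(P1)$, so the family of all pivotal relations has width at most $2$;
\item[$(1)$] if it is not saturated, this family has no normal characterization.
\end{description}
\end{proposition}

\begin{proof}
\emph{Proof of $(0)$.} Pivotal relations satisfy $(P0)$ and $(P1)$ in every semantic structure. Conversely, let $C$ satisfy them. As in Lemma~\ref{trace}, $\Cn(C(\Gamma))=C(C(\Gamma))=C(\Gamma)$. Put $I:=\{v:C(T(v))=T(v)\}$. If $v\in M_\Gamma\cap I$, then $C(\Gamma)\subseteq T(v)$ by $(P1)$. So $C(\Gamma)\subseteq C_I(\Gamma)$, with equality if $C(\Gamma)=\F$. Otherwise, saturation gives $v$ with $T(v)=C(\Gamma)$. Then $v\in M_\Gamma\cap I$, so $C_I(\Gamma)\subseteq T(v)=C(\Gamma)$.

\emph{Proof of $(1)$.} Put $\kappa:=|\A|=|\F|$. Fix $\Theta=\Cn(\Theta)\neq\F$ which is not of the form $T(v)$, and put $X:=M_\Theta$. Then $X\neq\emptyset$ and $T(X)=\Theta$.

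Partition $\A$ into sets $\A_i$, $i<\kappa$, each of size $\kappa$. Let $\sigma_i$ be a substitution which maps $\A$ bijectively onto $\A_i$, and put $\pi_i(v):=v\circ\sigma_i$. Since the values of atoms can be chosen freely, $v\mapsto(\pi_i(v))_{i<\kappa}$ is a bijection from $\V$ onto $\V^\kappa$. Put
$$Z:=\{v\in\V:\pi_i(v)\in X\text{ for all }i<\kappa\}.$$
Call $Y\subseteq Z$ \emph{thin} iff $\pi_i(Y)\neq X$ for every $i$. Let $\J$ consist of those $W\subseteq\V$ such that $W\cap Z$ is a union of at most $\kappa$ thin sets. It is a $\kappa$-ideal, and it contains $\V\setminus Z$. We will show:
\begin{description}
\item[$(1.0)$] $C^\J(\emptyset)\neq\F$;
\item[$(1.1)$] $C^\J$ is not pivotal.
\end{description}
By Lemmas~\ref{ideal} and~\ref{local}, the result follows from $(1.1)$.

\emph{Proof of $(1.0)$.} Take $\alpha\notin\Theta$ and $u\in X$ with $u\not\models\alpha$. Any $\kappa$ thin sets can be listed as $Y_i$, $0<i<\kappa$. Choose $v$ with $\pi_0(v)=u$ and $\pi_i(v)\in X\setminus\pi_i(Y_i)$ for all $i>0$. Then $v\in Z$, $v\not\models\sigma_0(\alpha)$, and $v$ belongs to no $Y_i$. Hence $\V\setminus M_{\sigma_0(\alpha)}\notin\J$, i.e.\ $\sigma_0(\alpha)\notin C^\J(\emptyset)$.

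\emph{Proof of $(1.1)$.} Suppose $C^\J=C_I$. By $(1.0)$, some $v\in I$ has $T(v)\neq\F$. Put $\Gamma:=T(v)$. As $v\in M_\Gamma\cap I$, we have $C^\J(\Gamma)=C_I(\Gamma)=T(v)\neq\F$. In particular, $M_\Gamma\notin\J$.

By Lemma~\ref{ideal}, there is $B\in\J$, including $\V\setminus Z$, such that $Y:=M_\Gamma\setminus B$ satisfies $T(Y)=C^\J(\Gamma)=T(v)$. Now $Y\subseteq Z$ and $Y\notin\J$, so $Y$ is not thin. Take $i$ with $\pi_i(Y)=X$. For every formula $\gamma$,
$$\pi_i(v)\models\gamma\quad\text{iff}\quad\sigma_i(\gamma)\in T(v)\quad\text{iff}\quad\sigma_i(\gamma)\in T(Y)\quad\text{iff}\quad\gamma\in T(X).$$
So $\Theta=T(\pi_i(v))$, contrary to the choice of $\Theta$.
\end{proof}

\begin{remark}
Suppose a matrix structure satisfies $(A4)$, and has both a designated and a non-designated value. For distinct atoms $p$ and $q$, the theory $\Cn(\{p\vee q\})$ contains neither $p$ nor $q$, so it is not of the form $T(v)$. Thus $(1)$ applies. This recovers the classical result of \cite{BN}, and extends it to $\mathcal{FOUR}$, $J_3$, and the standard finite-valued and $[0,1]$-valued matrices of \L ukasiewicz and G\"odel.

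On the other hand, consider the $|\A|$-th direct power of any matrix. Its valuations are $|\A|$-tuples of the original ones, and the theory of a tuple is the intersection of the theories of its entries. So it defines the same $\vdash$, and it is saturated by Remark~\ref{small}. The existence of a normal characterization is therefore not determined by $\vdash$ alone.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{concl}

We determined the scope of Ben-Naim's impossibility result in two directions. In the countable classical structure, a structural family of pivots escapes it exactly when all its members are resolvable. For the family of all pivots, a matrix structure escapes it exactly when it is saturated. Under $(A0)$ and $(A4)$, we also obtained syntactic postulates for resolvable pivots and for closed $X$-logics.

We have not classified the families of pivots in $\mathcal{FOUR}$ and $J_3$, nor in uncountable classical languages, where Remark~\ref{uncountable} shows that the answer can be different. We have also left open the exact widths of particular families beyond the boundary, such as the Borel pivots.

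\end{document}
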